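\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\alg}{\ensuremath{\mathrm{PCMCI}_\Omega}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\tub}{\tau_{\mathrm{ub}}}
\newcommand{\oub}{\omega_{\mathrm{ub}}}
\newcommand{\SPa}{\widehat{\mathrm{SPa}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Soundness Proof for Causal Discovery\\ in Semi-Stationary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the causal mechanisms of a time series rotate with an unknown period, a conditional independence (CI) test may pool samples produced by different mechanisms. Gao, Addanki, Yu, Rossi and Kocaoglu introduced the algorithm \alg{} for this \emph{semi-stationary} setting. Their main theorem says that, on discrete data and in the infinite-sample limit, it almost surely returns the true causal graph. We give a short, self-contained proof that uses one Markov chain and two covariance computations. The first computation shows that no test removes a true parent. The second shows that a wrong guess of the period leaves a variable dependent on all of its own lags in the search window, one of which is not a parent. A wrong guess therefore gives a strictly larger parent set. The proof does not use the faithfulness, hard mechanism change or ergodicity assumptions of the original. It also covers nested parent sets, where the original argument has a gap.
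\end{abstract}

\section{Introduction}

Constraint-based causal discovery reconstructs a causal graph from the conditional independence relations of observed variables. See \citet{spirtes2000}. For stationary time series, the PCMCI algorithm of \citet{runge2019} does this by treating every time point as a sample of the same mechanism. Seasonal and daily cycles break that premise, since a variable may have different parents at different points of the cycle.

\citet{gao2023} model such data by semi-stationary structural causal models (SCMs). Their algorithm \alg{} tries each period up to a given bound, runs CI tests separately on the residue classes of that period, and keeps a period for which the largest estimated parent set is smallest. Their Theorem~3.1 states that the resulting graph is almost surely correct. The difficulty is that the first stage of the algorithm, and every wrong guess of the period, test a mixture of mechanisms. Faithfulness of the process does not control such mixtures.

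The original proof, in Appendices C and D of that paper, builds a family of block Markov chains and a refined time partition. It then expands the mixture weights into sums of products of conditional probabilities, and concludes through four lemmas and the consistency proof of PCMCI. The contributions of the present paper are as follows.
\begin{itemize}
\item We prove the theorem from two short lemmas (Section~\ref{sec:guarantees}). The mixture weights are never computed, because their positivity is enough.
\item We identify the period by a different argument: a wrong guess always retains the non-parent $X^j_{t-\tub}$, where $\tub$ is the largest lag searched. This removes the need for the hard mechanism change assumption, and shows that the optimal guesses are exactly the multiples of the true period.
\item We show that the conventions behind the theorem are needed. We also give a tie-breaking rule that extends the theorem to mechanisms that recur within one period (Section~\ref{sec:examples}).
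\end{itemize}

\subsection{Related Work}

The only earlier proof of the theorem that we know is that of \citet{gao2023}. Their Lemma~3.4 identifies the period through the inequality $|P\cup P'|>|P|$ for two different parent sets $P,P'$. This fails when $P'\subset P$, a case that their assumptions allow and that appears in their climate study (their Table~1). Our proof does not use this inequality.

To prove that a dependence holds almost surely, one can write independence as a polynomial equation and exhibit one parameter value that violates it. This is the method of \citet{meek1995}, and \citet{gao2023} also argue through a polynomial. \citet{schamberg2019} carry the method over to stationary Markov processes, using the fact that the stationary distribution is a rational function of the transition probabilities. We use both ideas. Meek's theorem itself does not apply here, because parameters are shared across time; see also \citet{aghamov2025}.

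It is also known that a hidden time or regime index confounds the variables whose mechanisms change. This observation underlies CD-NOD in \citet{huang2020} and the analysis of mixtures of DAGs in \citet{saeed2020}. We apply it to a variable and its own lag. What we add is this use of the extra lag, together with two explicit parameter choices that work for every conditioning set.

\section{\alg: The Semi-Stationary Model}

Section~\ref{sec:prelim} fixes notation for the discrete model of \citet{gao2023}. Section~\ref{sec:assumptions} records the hypotheses of their theorem.

\subsection{Preliminaries}\label{sec:prelim}

Write $[b]=\{1,\dots,b\}$. The data are time slices $\Xb_t=(X^1_t,\dots,X^n_t)$, $t\in[T]$. Each series takes values in a finite alphabet with at least two symbols, two of which we call $0$ and $1$. When the current time $t$ is understood, we identify a pair $(i,\tau)$ with the lagged variable $X^i_{t-\tau}$.

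\begin{definition}[\textit{Semi-Stationary SCM}]\label{def:scm}
Series $j$ has a period $\omega_j$, and its \emph{phase} at time $t$ is $t\bmod\omega_j$. Each phase $r$ has a parent set $P^j_r\subseteq[n]\times[\tau_{\max}]$ and a conditional probability table $\theta^j_r$. Subscripts of $P^j$ and $\theta^j$ are read modulo $\omega_j$. The first $\tau_{\max}$ slices have an arbitrary distribution, and for $t>\tau_{\max}$,
\begin{equation}\label{eq:model}
p(\Xb_t=x\mid \Xb_1,\dots,\Xb_{t-1})=\prod_{j=1}^n\theta^j_t\Bigl(x^j\Bigm| (X^i_{t-\tau})_{(i,\tau)\in P^j_t}\Bigr).
\end{equation}
The causal graph $\mathcal G$ has an edge $X^i_{t-\tau}\to X^j_t$ for each $(i,\tau)\in P^j_t$.
\end{definition}

Fix the periods and parent sets. Let $\Theta$ be the set of collections $\theta=(\theta^j_r)$ in which all entries are positive. After one entry is dropped from each conditional distribution, $\Theta$ is an open subset of a Euclidean space. Collections with a zero entry form a Lebesgue null set, so we disregard them.

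\begin{definition}[\textit{Oracle Test}]\label{def:test}
A \emph{test} consists of a target $j\in[n]$, a \emph{candidate} $y\in[n]\times[\tub]$, a conditioning set $S\subseteq([n]\times[2\tub])\setminus\{y\}$, and a residue class $C$ modulo some $\omega\in[\oub]$. Form the empirical distribution of $(X^j_t,y,S)$ over the times $t\in C$ with $2\tub<t\le T$, and let $T\to\infty$. The test reports independence if $X^j_t\indep y\mid S$ in the limiting distribution, and dependence otherwise.
\end{definition}

We use two standard facts.
\begin{itemize}
\item[\textbf{F1.}] A finite irreducible Markov chain, periodic or not, has a unique stationary distribution, which is positive on every state. From any initial distribution, the visit frequencies converge to it almost surely \citep[Sections 1.7 and 1.10]{norris1997}.
\item[\textbf{F2.}] The zero set of a nonzero real polynomial has Lebesgue measure zero \citep{okamoto1973}.
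\end{itemize}

\subsection{Assumptions for \alg}\label{sec:assumptions}

\citet{gao2023} assume causal sufficiency (\textbf{A1}), the causal Markov condition (\textbf{A2}) and faithfulness (\textbf{A3}). They exclude edges within a time slice (\textbf{A4}) and edges that go back in time (\textbf{A5}). Finally, they require that different mechanisms of a series have different parent sets (\textbf{A6}, hard mechanism change), and that the chains formed by consecutive blocks of slices be irreducible and aperiodic (\textbf{A7}). Assumptions \textbf{A1}, \textbf{A2}, \textbf{A4} and \textbf{A5} give Eq.~\eqref{eq:model}, and we do not need the other three.

We keep two conventions of their paper.
\begin{itemize}
\item \emph{The search bounds exceed the true values} (their Algorithm~1, line~1, and Appendix~A). We use $\tub>\tau_{\max}$ and $\oub\ge\max_j\omega_j$.
\item \emph{``Almost surely'' refers to the tables as well as the data.} The proof of their Lemma~D.2 draws the $\sum_j\omega_j$ tables at random and discards the roots of a polynomial. Accordingly, a statement holds almost surely if, for Lebesgue-almost every $\theta\in\Theta$, it holds with probability one.
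\end{itemize}

\section{\alg{} Algorithm}

We restate Algorithm~1 of \citet{gao2023} in our notation and then prove that it is sound. The optional ``turning point'' rule of their Appendix~E is a finite-sample heuristic and is not part of that algorithm.

\medskip
\noindent\textbf{Overview of the algorithm.} Step~1 is run once. Steps~2 and~3 are run for each target $j$.
\begin{enumerate}
\item Run PCMCI on all time points, with maximal lag $\tub$. This gives a set of candidates $\SPa(X^j_t)$ for every $j$.
\item For each guess $\omega\in[\oub]$, each class $C$ modulo $\omega$ and each $y\in\SPa(X^j_t)$, test $y$ on $C$ with conditioning set $\bigl(\SPa(X^j_t)\cup\SPa(y)\bigr)\setminus\{y\}$. Let $\widehat P_C$ be the set of those $y$ for which the test reports dependence.
\item Choose a guess $\widehat\omega_j$ that minimizes the \emph{score} $\max_{C\bmod\omega}|\widehat P_C|$. For each class $C$ modulo $\widehat\omega_j$, return $\widehat P_C$ as the parent set of $X^j_t$, $t\in C$.
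\end{enumerate}
We need only one property of Step~1, which is immediate from the definition of PCMCI: a candidate is left out only if some test of that candidate, as in Definition~\ref{def:test} with $\omega=1$, reports independence.

\subsection{Theoretical Guarantees}\label{sec:guarantees}

\begin{theorem}\label{thm:main}
Assume \textbf{A1}, \textbf{A2}, \textbf{A4} and \textbf{A5}, and run \alg{} with oracle tests. Almost surely, for every $j$, the minimizers in Step~3 are exactly the multiples of $\omega_j$ in $[\oub]$, and whichever minimizers are chosen, the returned graph $\widehat{\mathcal G}$ satisfies
\[
\widehat{\mathcal G}=\mathcal G .
\]
\end{theorem}

In particular, the conclusion holds under \textbf{A1--A7}, which is Theorem~3.1 of \citet{gao2023}. Lemma~\ref{lem:limit} describes the distribution that a test sees. Lemma~\ref{lem:dep} then identifies two kinds of candidate that no test can remove.

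Let $L=\oub!$, which is a multiple of every period and every guess, and let $h=2\tub$. Attach a \emph{clock} to the sliding window:
\[
W_t=(t\bmod L,\ \Xb_{t-h},\dots,\Xb_t).
\]
We use the same names $t,\Xb_{t-h},\dots,\Xb_t$ for the coordinates of a state.

\begin{lemma}\label{lem:limit}
For $\theta\in\Theta$, the process $(W_t)_{t>h}$ is a Markov chain with a unique stationary distribution $\pi_\theta$, and the following hold.
\begin{enumerate}
\item[(a)] With probability one, the limiting distribution of every test on a class $C$ is the corresponding marginal of $\pi_\theta(\,\cdot\mid t\in C)$.
\item[(b)] Each entry of $\pi_\theta$ is positive, and is a rational function of $\theta$ whose denominator does not vanish on $\Theta$.
\item[(c)] Under $\pi_\theta$, given the clock and the earlier slices, $\Xb_t$ has the distribution in Eq.~\eqref{eq:model}. If no table depends on the values of the parents, then given the clock, all variables of the window are independent and follow their tables.
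\end{enumerate}
\end{lemma}

\begin{proof}
A transition advances the clock, drops the oldest slice, and appends a slice drawn by Eq.~\eqref{eq:model}. So $W_t$ is a time-homogeneous chain whose transition matrix $K$ is polynomial in $\theta$. Every slice has positive probability of being appended. Hence any state leads to any other in $N$ steps, provided that $N>h$ and $N$ is congruent modulo $L$ to the difference of their clocks. Now \textbf{F1} gives existence, uniqueness, positivity and (a).

The system $\pi K=\pi$, $\sum_w\pi(w)=1$ has no real solution besides $\pi_\theta$, since a small step from $\pi_\theta$ toward another solution would be a second stationary distribution. One equation of $\pi K=\pi$ is redundant. Deleting it leaves a nonsingular square system, and Cramer's rule gives (b).

The two claims in (c) follow from $\pi_\theta=\pi_\theta K$ and $\pi_\theta=\pi_\theta K^{h+1}$, because one transition generates the last slice and $h+1$ transitions generate the whole window.
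\end{proof}

\begin{lemma}\label{lem:dep}
Almost surely, every test $(j,y,S,C)$, with $C$ a class modulo $\omega$, reports dependence in each of the following cases:
\begin{enumerate}
\item[(i)] $y\in P^j_t$ for some $t\in C$;
\item[(ii)] $\omega_j\nmid\omega$, and $y=X^j_{t-\tau}$ for some $\tau\in[\tub]$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many tests, so fix one. Let $Q$ be $\pi_\theta$ conditioned on the event that $t\in C$ and all variables of $S$ equal $0$. Put
\[
Y=\one\{y=1\},\qquad D(\theta)=\Cov_Q\bigl(\one\{X^j_t=1\},\,Y\bigr).
\]
By Lemma~\ref{lem:limit}(a), the test reports dependence whenever $D(\theta)\ne0$. By Lemma~\ref{lem:limit}(b), $D$ is a rational function on $\Theta$. So by \textbf{F2} it suffices to find one $\theta\in\Theta$ with $D(\theta)\neq0$.

Make the tables of all series other than $j$ uniform. Let $X^j_t$ equal $1$ with probability $(1+I)/3$, and let its other symbols share the remaining probability equally. Here $I\in\{0,1\}$ is a function of the phase and of the parents in that phase, chosen below. Both $Y$ and the event defining $Q$ depend only on the clock and the earlier slices, so Lemma~\ref{lem:limit}(c) gives
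\[
D=\tfrac13\Cov_Q(I,Y).
\]

\emph{Case (i).} Take $I=Y\cdot\one\{y\in P^j_t\}$. Then $IY=I$, so
\[
D=\tfrac13\,Q(I=1)\,Q(Y=0).
\]
Both factors are positive, because $\pi_\theta$ is positive, $y\notin S$, and $y\in P^j_t$ for some $t\in C$.

\emph{Case (ii).} Let $g=\gcd(\omega,\omega_j)$, and take $I=b(t)$, where $b(t)=\one\{(t\bmod\omega_j)<g\}$. No table now depends on the values of the parents. Since $y\notin S$, Lemma~\ref{lem:limit}(c) gives $\mathbb E_Q[Y\mid t]=(1+b(t-\tau))/3$.

The phases that occur in $C$ form a coset of the subgroup generated by $g$ in $\mathbb Z/\omega_j\mathbb Z$. There are $\omega_j/g\ge2$ of them, so each such phase $r$ has a $Q$-probability $q_r$ strictly between $0$ and $1$. Every coset of this subgroup contains exactly one of $0,\dots,g-1$. Hence exactly one phase $u$ occurring in $C$ has $b(u)=1$, and exactly one phase $v$ occurring in $C$ has $b(v-\tau)=1$. Therefore
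\[
D=\tfrac19\Cov_Q\bigl(b(t),b(t-\tau)\bigr)=\tfrac19\,q_u\bigl(\one\{u=v\}-q_v\bigr)\ne0.\qedhere
\]
\end{proof}

Lemma~\ref{lem:dep} holds for all tests at once, so it covers the conditioning sets that the algorithm chooses adaptively.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $j$ and let $m=\max_r|P^j_r|$. By Lemma~\ref{lem:dep}(i), Step~1 keeps the parents of every phase, and Step~2 keeps them on every class in which that phase occurs. Thus, for every guess $\omega$ and every class $C$ modulo $\omega$,
\begin{equation}\label{eq:contain}
P^j_t\subseteq\widehat P_C\subseteq\SPa(X^j_t)\qquad\text{for all }t\in C.
\end{equation}

Suppose that $\omega_j\mid\omega$. Then all times in a class $C$ have the same phase $r$. If Step~2 tests a candidate $y\notin P^j_r$ on $C$, its conditioning set $S$ contains $P^j_r$, by Eq.~\eqref{eq:contain}. By Lemma~\ref{lem:limit}(c), the distribution of $X^j_t$ is given by the table $\theta^j_r$ whether we condition on $S$ or on $S\cup\{y\}$, so $y$ is removed. Hence $\widehat P_C=P^j_r$. This guess returns the true parent sets and has score $m$.

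Suppose that $\omega_j\nmid\omega$, and let $z=X^j_{t-\tub}$. Since $\omega_j$ divides neither $1$ nor $\omega$, Lemma~\ref{lem:dep}(ii) shows that $z$ survives Step~1, and survives Step~2 on every class modulo $\omega$. Since $\tub>\tau_{\max}$, it is not a parent in any phase. Choose $t$ with $|P^j_t|=m$, and let $C$ be its class. Then $\widehat P_C\supseteq P^j_t\cup\{z\}$, so this guess has score at least $m+1$.

Since $\omega_j\le\oub$, the minimizers are exactly the multiples of $\omega_j$, and each of them returns the true parent sets.
\end{proof}

\section{An Extension and Examples}\label{sec:examples}

This section is not needed for Theorem~\ref{thm:main}. It examines what happens when the conventions of Section~\ref{sec:assumptions} are relaxed.

\subsection{Repeated Mechanisms and an Exact Lag Bound}

A mechanism may recur within one period, as when five weekdays share a table. Such models are compatible with \textbf{A6}, but they form a null subset of $\Theta$. One may also wish to take $\tub=\tau_{\max}$. In both situations the algorithm remains sound if the ties in Step~3, which \citet{gao2023} leave unspecified, are broken by sparsity.

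\begin{proposition}\label{prop:ties}
Let $\tub\ge\tau_{\max}$ and $\oub\ge\max_j\omega_j$. In each series, let prescribed groups of phases with a common parent set share one table, and let ``almost surely'' refer to Lebesgue measure on the remaining free tables. Suppose that Step~3 chooses, among the minimizers of the score, one with the smallest average $\frac1\omega\sum_{C\bmod\omega}|\widehat P_C|$. Then $\widehat{\mathcal G}=\mathcal G$ almost surely.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:limit} is unchanged. So is Lemma~\ref{lem:dep}(i), because its choice of $\theta$ gives equal tables to phases with equal parent sets. Hence Eq.~\eqref{eq:contain} still holds, and $\widehat P_C=P^j_t$ for $t\in C$ when $\omega_j\mid\omega$. The average for a guess equals $\frac1L\sum_{t=1}^L|\widehat P_{C(t)}|$, where $C(t)$ is the class of $t$. So $\omega_j$ minimizes both the score and the average. The chosen guess therefore has the same average as $\omega_j$, which forces $\widehat P_{C(t)}=P^j_t$ for every $t$.
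\end{proof}

\subsection{Examples}

The first two examples show that neither relaxation in Proposition~\ref{prop:ties} allows arbitrary tie-breaking. The third shows that a null set of tables must be excluded even under \textbf{A1--A7}. All series are binary, and the initial variables are independent and uniform.

\begin{example}[\textit{Exact Lag Bound}]
Let $n=2$, $\tub=\tau_{\max}=1$ and $\omega_2=2$. Let the first series be i.i.d., and let $P^2_0=\{X^1_{t-1},X^2_{t-1}\}$ and $P^2_1=\emptyset$. There are only two candidates, so by Eq.~\eqref{eq:contain} every guess for $j=2$ almost surely has score $2$. In particular $\omega=1$ is a minimizer, and it returns false edges at odd times.
\end{example}

\begin{example}[\textit{Repeated Mechanism}]
Let $n=2$, $\tub=3$ and $\omega_2=4$, and let the first series be i.i.d. Let $P^2_0=P^2_2=\{X^1_{t-1}\}$ with a shared table, $P^2_1=\emptyset$ and $P^2_3=\{X^2_{t-2}\}$. Consider the guess $\omega=2$ for $j=2$. The even class uses a single table and almost surely returns $\{X^1_{t-1}\}$. On the odd class, the variables $X^2_t,X^2_{t-2},X^2_{t-4},X^2_{t-6}$ are independent of the rest of the window given the clock. The rest has the same distribution at every odd clock value, so the two groups remain independent after pooling. This class therefore almost surely returns $\{X^2_{t-2}\}$. The guess $\omega=2$ attains the minimal score $1$, yet it returns a false edge in phase $1$.
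\end{example}

\begin{example}[\textit{Cancellation}]
Let $n=3$, with values relabeled as $\pm1$. Let the first two series consist of independent fair signs, and let
\[
\mathbb E[X^3_t\mid\text{past}]=
\begin{cases}
X^1_{t-1}/3,& t\text{ even},\\
(X^2_{t-1}-X^1_{t-1})/3,& t\text{ odd}.
\end{cases}
\]
The tables are positive and the two parent sets differ. The nontrivial components of $\mathcal G$ are single edges and three-node colliders, and the displayed formula gives a faithful distribution on each. Thus \textbf{A1--A7} hold.

After pooling, every candidate except $X^2_{t-1}$ is uncorrelated with $X^3_t$, and hence independent of it, as both are binary. The condition-selection stage of PCMCI therefore keeps only $X^2_{t-1}$ for $X^3_t$, and it keeps nothing for $X^1_t$. The final test of $X^1_{t-1}$ in Step~1 then conditions on $X^2_{t-1}$ alone. It reports independence, since the pooled mean of $X^3_t$ given both variables is $X^2_{t-1}/6$. So a true parent is lost. A Gaussian mixture with a similar failure of faithfulness appears in \citet[Example~1]{saeed2020}.
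\end{example}

\section{Conclusions}

The soundness of \alg{} follows from three facts that hold for almost all tables. True parents survive every test. A multiple of the true period removes all other candidates. Any other guess keeps the non-parent $X^j_{t-\tub}$. Like the theorem of \citet{gao2023}, the result concerns finite alphabets and oracle tests, and it gives no finite-sample guarantee.

\end{document}
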